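# Nested Estimation of CoVaR in Arbitrary Dimension: Analytic Loss Distributions and the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately CoVaR can be estimated by nested simulation when the number of risk factors is unrestricted. We consider Gaussian factor shocks and arbitrary measurable payoffs with bounded conditional second moments, and we require the portfolio deltas to be nondegenerate near the risk levels. We prove that the joint loss distribution is then real analytic there, with constants independent of the dimension. This leads to an estimator that fits no surface and has error $O_P((\log\Gamma)^{3/2}\Gamma^{-1/2})$ uniformly in the dimension, where $\Gamma$ is the number of inner-level observations. For designs with independent scenarios and a preassigned inner sample size, this rate is optimal, including the power of the logarithm. Attaining it requires an inner sample size of order $(\log\Gamma)^2$. In contrast, with a bounded inner sample size, no budget polynomial in the dimension suffices, even for entire loss functions. This applies to the decoupled approach with any smoothing technique.

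## 1. Introduction

Supervisors of a financial system need to know how much one institution stands to lose when another is in distress. A standard measure of this exposure is the CoVaR of Adrian and Brunnermeier (2016). Let $Z$ be the state of the risk factors at the risk horizon $\tau$, and let $\mu_1(Z)$ and $\mu_2(Z)$ be the losses of two portfolios. If $q$ is the $\alpha$-value-at-risk (VaR) of $\mu_1(Z)$, the CoVaR is the number $\theta$ satisfying

$$\Pr\{\mu_2(Z)\le\theta\mid \mu_1(Z)=q\}=\beta. \tag{1}$$

Portfolios that hold derivatives must be repriced at $\tau$. Thus $\mu(z)=(\mu_1(z),\mu_2(z))=\mathrm E[D\mid Z=z]$, where the discounted losses $D=(X,Y)$ can only be simulated. Outer-level scenarios of $Z$ are cheap and inner-level observations of $D$ are expensive, so the budget $\Gamma$ counts the latter.

Huang et al. (2024) handled the zero-probability event in (1) by batching, assuming that $\mu$ is known. Lin et al. (2024) added repricing. They found that batching with standard nested simulation (Gordy and Juneja 2010) converges at the rate $\Gamma^{-1/4}$. They then proposed the decoupled approach, which fits $\mu$ from a constant number of inner-level observations per scenario and computes the CoVaR of the fit. It builds on the smoothing methods of Broadie et al. (2015), Hong et al. (2017) and Wang et al. (2024). With kernel ridge regression, $d$ risk factors and smoothness $\nu$, its rate is $\Gamma^{-(2\nu-d)/(4\nu+2d)}$. Lin et al. also showed that a smooth transition density makes $\mu$ infinitely differentiable, however rough the payoffs are. They concluded that a rate close to $\Gamma^{-1/2}$ is available in high dimensions.

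These rates are asymptotic in $\Gamma$ for fixed $d$. They also rest on conditions on the joint density of the losses and the fitting errors, which are not derived from the price model. For an institution, $d$ is in the hundreds or more. This raises the question we study: *What rate does the price model itself guarantee, with constants that do not depend on $d$, and how must the budget be allocated to obtain it?*

We answer it for Gaussian transitions, the case in which Lin et al. verify their smoothness conditions. The answer has three parts.

First, the smoothness that can be used in high dimensions belongs to the loss *distribution*. Theorem 1 shows that this distribution is real analytic near $(q,\theta)$, with a radius and a bound independent of $d$. The proof moves the Gaussian integral into the complex domain along the portfolio delta. The terms that grow with $d$ then enter only as a phase.

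Second, analyticity gives a nearly square-root rate in every dimension. Theorem 2 attains $(\log\Gamma)^{3/2}\Gamma^{-1/2}$ with an estimator that never looks at the risk factors. Theorem 3 gives a matching lower bound and identifies the optimal inner sample size as $(\log\Gamma)^2$. This is neither the power of $\Gamma$ used in standard nested simulation nor the constant used by smoothing methods.

Third, smoothness of the loss *functions* does not remove the curse of dimensionality from the decoupled approach. By Theorem 4, for every $p$ there is a fixed accuracy that no estimator with a given constant inner sample size can reach with a budget of $d^p$.

Nearly square-root rates are known for single-portfolio problems that do not condition on a null event. Multilevel methods obtain them under assumed regularity of the loss distribution (Lemaire and Pagès 2017, Giles and Haji-Ali 2019). Likelihood-ratio recycling reaches $\Gamma^{-1/2}$ (Zhang et al. 2022), with constants that depend on moments of a $d$-dimensional likelihood ratio. Steckley et al. (2016) estimate the density of a conditional expectation at slower polynomial rates. Nguyen (2026) proves lower bounds for convex nested functionals under preassigned and adaptive sampling.

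Several of our tools are borrowed. Complex changes of variables for Gaussian oscillatory integrals go back to Malliavin and Taniguchi (1997); see also Taniguchi (2003). Our kernel comes from Euler summation of Fourier series (Boyd 2011). The unbiased product is the Poisson estimator (Wagner 1987, Beskos et al. 2006). The lower bounds use moment matching, as in Lepski et al. (1999) and, for binomial mixtures, Tian et al. (2017).

Section 2 describes the model, and Section 3 proves the analyticity of the loss distribution. Section 4 presents the estimator and its convergence rate. Section 5 gives the lower bounds, and Section 6 concludes. The remaining proofs are in the appendices.

## 2. The Model and Nested Estimators

### 2.1. The Model

A scenario is $Z=(U,V)$, where $V\sim\mathcal N(0,I_d)$ and $U$ is an independent random element of any measurable space. An inner-level observation is

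$$D=(X,Y)=\varphi(U,\;V+\sigma W,\;\Xi). \tag{2}$$

Here $W\sim\mathcal N(0,I_d)$ and an arbitrary random element $\Xi$ are drawn independently for each observation. The function $\varphi$ is only assumed measurable. We take $0<\sigma\le1$, since any excess variance can be moved into $\Xi$.

For example, let the log-prices be correlated Brownian motions with drift. Suppose that no payoff reads the prices during $(\tau-\Delta_0,\tau+\Delta_1)$. Then (2) holds with $U$ the history up to $\tau-\Delta_0$, with $V$ the standardized increment up to $\tau$, and with $\sigma^2=\min\{1,\Delta_1/\Delta_0\}$. Discontinuous payoffs and discretely monitored path dependence are allowed.

We write $|\cdot|$ for the Euclidean norm, $\langle\cdot,\cdot\rangle$ for the bilinear dot product, and $\nabla$ for the gradient in $v$. Fix $\delta\in(0,1/2]$ and $x^*=(q,\theta)\in[-1,1]^2$.

**Assumption 1.** $\mathrm E[|D|^2\mid Z=z]\le1$ for every $z$.

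**Assumption 2.** For every $z$ with $|\mu_1(z)-q|\le\delta$:

(a) $|\nabla\mu_1(z)|\ge\delta$;

(b) if also $|\mu_2(z)-\theta|\le\delta$, then $|\nabla\langle e,\mu\rangle(z)|\ge\delta$ for every unit vector $e\in\mathbb R^2$.

**Assumption 3.** $q$ is the $\alpha$-VaR, $\theta$ is the CoVaR, and the density of $\mu(Z)$ at $x^*$ is at least $\delta$.

In Assumption 1, any other bound can be reduced to one by a change of units. Assumption 2 says that the first portfolio is not delta-neutral near its VaR, and that the two deltas are not collinear near $x^*$. By Lemma 1 below, it survives, with $\delta$ halved, the addition of a sufficiently small position in any bounded payoff on any number of new factors. Theorem 1 supplies the continuous densities to which (1) and Assumption 3 refer.

Let $\mathcal M$ be the class of all models satisfying Assumptions 1–3 for given $(\sigma,\delta,\alpha,\beta)$. It contains models of every dimension.

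### 2.2. Nested Estimators

A *nested estimator with allocation $(n,l)$* is any possibly randomized function of $n$ independent scenarios and of $l$ inner-level observations at each scenario. It may use the distribution of $Z$ freely. In particular, it may draw any number of further scenarios that receive no inner-level observations. Standard nested simulation and the decoupled approach, with any smoothing technique, are both of this form.

We say that $\hat\theta-\theta=O_P(\epsilon_\Gamma)$ *uniformly on $\mathcal M$* if

$$\lim_{K\to\infty}\limsup_{\Gamma\to\infty}\sup_{\mathcal M}\Pr\{|\hat\theta-\theta|>K\epsilon_\Gamma\}=0.$$

In Sections 3 and 4 and Appendix A, the positive constants $c$ and $C$ depend only on $(\sigma,\delta)$.

## 3. Smoothness of the Loss Distribution

### 3.1. Notation and Preliminary Results

The first lemma bounds the loss functions in the complex domain. We suppress the argument $u$ and write $\|\cdot\|_F$ for the Frobenius norm.

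**Lemma 1.** *Under Assumption 1, $v\mapsto\mu(v)$ extends to an entire map with $|\mu(v+iy)|\le e^{|y|^2/(2\sigma^2)}$. Let $g=\langle e,\mu\rangle$ for a unit vector $e\in\mathbb R^2$. For real $v,y$ with $t=|y|/\sigma\le1$,*

$$|\nabla g(v)|\le\frac1\sigma,\qquad \|\nabla^2g(v)\|_F\le\frac{\sqrt2}{\sigma^2},$$

$$|\mu(v+iy)-\mu(v)|\le2t,\qquad |g(v+iy)-g(v)-i\langle y,\nabla g(v)\rangle|\le t^2 .$$

We probe the loss distribution with localized oscillations. A *packet* with frequency $\xi\in\mathbb R^2\setminus\{0\}$, integer powers $0\le k_1,k_2\le2|\xi|$, center $x\in[-2,2]^2$ and offset $\zeta\in\mathbb C^2$, $|\zeta|\le1/4$, is the function

$$\Psi(m)=\prod_{j=1}^2e^{i\xi_j(x_j+\zeta_j-m_j)}\cos^{k_j}\Big(\frac{x_j+\zeta_j-m_j}{2}\Big).$$

The next inequality is the key step of the paper. It needs no nondegeneracy.

**Proposition 1.** *Under Assumption 1, every packet satisfies*

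$$|\mathrm E\,\Psi(\mu(Z))|\le2e^{2|\xi||\zeta|}\,\mathrm E\,e^{-\mathcal E(Z)},\qquad \mathcal E=\frac{\sigma^2|\nabla\langle\xi,\mu\rangle|^2}{20|\xi|}+\frac1{64}\sum_{j=1}^2k_j(x_j-\mu_j)^2 .$$

*Proof.* Condition on $U$. Put

$$g=-\langle\xi,\mu\rangle/|\xi|,\qquad a=\sigma|\nabla g|\le1,\qquad y(v)=\sigma^2\nabla g(v)/10.$$

Let $\gamma(w)=(2\pi)^{-d/2}e^{-\langle w,w\rangle/2}$. The holomorphic form $\Psi(\mu(w))\gamma(w)\,dw_1\wedge\dots\wedge dw_d$ is closed. Apply Stokes' theorem to the map $(v,s)\mapsto v+is\,y(v)$ on the product of a large ball and $[0,1]$. The lateral boundary term vanishes as the ball grows, because $y$, $\nabla y$ and $\Psi\circ\mu$ are bounded there by Lemma 1 while $\gamma$ decays. Hence

$$\int\Psi(\mu(v))\gamma(v)\,dv=\int\Psi(\mu(v+iy))\,\gamma(v+iy)\det(I+i\nabla y)\,dv. \tag{3}$$

The matrix $\nabla y$ is real and symmetric. If its eigenvalues are $\lambda_1,\dots,\lambda_d$, then

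$$|\det(I+i\nabla y)|=\prod_j(1+\lambda_j^2)^{1/2}\le e^{\|\nabla y\|_F^2/2}.$$

Also $|\gamma(v+iy)|=\gamma(v)e^{|y|^2/2}$. Lemma 1 gives $|y|\le1/10$ and $\|\nabla y\|_F\le\sqrt2/10$. Therefore

$$|\gamma(v+iy)\det(I+i\nabla y)|\le2\gamma(v). \tag{4}$$

It remains to bound the packet. Lemma 1 with $t=a/10$ gives

$$\operatorname{Im}g(v+iy)\ge\frac{a^2}{10}-\frac{a^2}{100},\qquad |\mu(v+iy)-\mu(v)|\le\frac a5 .$$

So the exponential factors of $\Psi(\mu(v+iy))$ have total modulus at most $\exp\{|\xi||\zeta|-0.09|\xi|a^2\}$.

For the cosine factors we use

$$\Big|\cos\frac{b+\Delta}2\Big|\le\exp\Big\{-\frac{b^2}{64}+\frac{|\Delta|^2}4\Big\},\qquad b\in[-3,3],\quad\Delta\in\mathbb C,\quad|\Delta|\le\tfrac12. \tag{5}$$

Indeed, $|\cos(p+is)|^2=1-\sin^2p+\sinh^2s\le\exp\{-p^2/4+2s^2\}$ for $|p|\le7/4$ and $|s|\le1/4$. Moreover, $(b+\operatorname{Re}\Delta)^2\ge b^2/2-(\operatorname{Re}\Delta)^2$.

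Apply (5) with $b=x_j-\mu_j(v)$ and $\Delta=\zeta_j-\mu_j(v+iy)+\mu_j(v)$. Since $k_j\le2|\xi|$, the cosine factors have total modulus at most

$$\exp\Big\{-\frac1{64}\sum_jk_j(x_j-\mu_j)^2+|\xi|\big(|\zeta|^2+0.04a^2\big)\Big\}.$$

Multiplying the two bounds gives $|\Psi(\mu(v+iy))|\le e^{2|\xi||\zeta|-\mathcal E}$. Insert this and (4) into (3), and average over $U$. $\square$

The quantities $\langle v,y\rangle$ and $\operatorname{tr}\nabla y$ can grow with $d$. Neither appears in (4), because the shift is purely imaginary. Taking $k_1=k_2=0$ gives a bound of independent interest:

$$\big|\mathrm Ee^{it\mu_1(Z)}\big|\le2\,\mathrm E\exp\big\{-|t|\sigma^2|\nabla\mu_1(Z)|^2/20\big\},\qquad t\in\mathbb R .$$

We next assemble packets into a kernel. Define

$$T_N(v)=\frac1\pi\sum_{j=1}^N\frac1j\sin\frac{jv}2\,\cos^j\frac v2,\qquad K_N=\frac1{2\pi}+T_N',$$

$$G_N(x,m)=\int_{-2}^xK_N(t-m)\,dt=\frac{x+2}{2\pi}+T_N(x-m)-T_N(-2-m).$$

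**Lemma 2.** *Let $p_j=\Pr\{\mathrm{Binomial}(N,1/2)\ge|j|\}$.*

*(a) The kernel satisfies*

$$K_N(v)=\frac1{2\pi}\cos^N\frac v2\sum_{j=0}^Ne^{i(j-N/2)v}=\frac1{2\pi}\sum_{|j|\le N}p_je^{ijv},$$

$$K_N(v)-K_{N-1}(v)=\frac1{2\pi}\cos\frac{(N+1)v}2\,\cos^{N-1}\frac v2 .$$

*(b) If $|x|\le2$, $|m|\le1$ and $m\ne x$, then $G_N(x,m)\to\mathbf 1\{m<x\}$ as $N\to\infty$.*

*(c) For all integers $b\ge0$, real $m$, $|x|\le2$ and $|v|\le3$,*

$$|\partial_m^bG_N(x,m)|\le CN^b,\qquad |K_N^{(b)}(v)|\le CN^b\min\{N,1/|v|\}.$$

### 3.2. Analyticity

Define the entire functions

$$F_N(x_1)=\mathrm E\,G_N(x_1,\mu_1(Z)),\qquad A_N(x)=\mathrm E\big[K_N(x_1-\mu_1(Z))\,G_N(x_2,\mu_2(Z))\big].$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. There are $r>0$, $c_0\in(0,1]$ and $C$, depending only on $(\sigma,\delta)$, with the following properties. On the polydisc $\{x\in\mathbb C^2:|x_1-q|<r,\ |x_2-\theta|<r\}$ there are holomorphic functions $F(x_1)$ and $A(x)$, bounded by $C$, such that*

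$$|F_N-F|+|A_N-A|\le Ce^{-c_0N}.$$

*For real $a<b$ in $(q-r,q+r)$ and real $y\in(\theta-r,\theta+r)$,*

$$\Pr\{\mu_1(Z)\le a\}=F(a),\qquad \Pr\{a<\mu_1(Z)\le b,\ \mu_2(Z)\le y\}=\int_a^bA(t,y)\,dt. \tag{6}$$

*Proof.* Let $N\ge2$, and let $x=x^*+\zeta$ with $|\zeta|\le1/4$. Omitting arguments,

$$A_N-A_{N-1}=\mathrm E[(K_N-K_{N-1})G_{N-1}]+\mathrm E[K_N(G_N-G_{N-1})].$$

By Lemma 2(a), this is a linear combination of expectations of packets, and the moduli of the coefficients sum to at most $CN$. Each packet has center $(q,\theta)$ and offset $\zeta$, or center $(q,-2)$ and offset $(\zeta_1,0)$. It is of one of two types:

- Type I: $|\xi_1|=(N+1)/2$, $k_1=N-1$, $0\le k_2<N$ and $|\xi_2|=k_2/2$.
- Type II: $|\xi_1|\le N/2$, $k_1=k_2=N$ and $|\xi_2|=N/2$.

In both types $N/2\le|\xi|\le2N$ and $k_1\ge N/2$. We claim that $\mathcal E(z)\ge cN$ for every $z$. There are four cases.

1. If $|\mu_1-q|>\delta$, the term with $k_1$ is at least $N\delta^2/128$. In the remaining cases, $|\mu_1-q|\le\delta$.
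2. If $k_2\le\sigma\delta N/2$, the packet is of Type I. Assumption 2(a) and Lemma 1 give $|\nabla\langle\xi,\mu\rangle|\ge\delta N/2-k_2/(2\sigma)\ge\delta N/4$.
3. If $k_2>\sigma\delta N/2$ and $\mu_2$ is farther than $\delta$ from the second coordinate of the center, the term with $k_2$ is at least $\sigma\delta^3N/128$.
4. Otherwise that coordinate is $\theta$, because $|\mu_2|\le1$. Assumption 2(b) then gives $|\nabla\langle\xi,\mu\rangle|\ge\delta|\xi|$.

This proves the claim, and Proposition 1 yields

$$|A_N-A_{N-1}|\le CNe^{-cN+4N|\zeta|}.$$

The same bound holds for $F_N-F_{N-1}$. Its packets have $|\xi_1|=N/2$, $k_1=N$ and $\xi_2=k_2=0$. When the first coordinate of the center is $q$, the arguments of cases 1 and 2 apply. When it is $-2$, it lies at distance at least one from $\mu_1$.

Choose $r$ so small that $|\zeta|\le\min\{c/8,1/4\}$ on the polydisc. The increments are then geometrically summable, which gives the holomorphic limits and the stated bounds.

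Finally,

$$\int_a^bA_N(t,y)\,dt=\mathrm E\big[\{G_N(b,\mu_1)-G_N(a,\mu_1)\}\,G_N(y,\mu_2)\big].$$

Lemma 2(b,c) and bounded convergence give (6) whenever $a,b,y$ are not atoms of the marginal distributions. Both sides of each identity in (6) are right-continuous, so the identities hold throughout. $\square$

Thus $F'$ is the density of $\mu_1(Z)$ and $\partial_2A$ is the joint density. The conditional distribution function in (1) is $A/F'$. Put

$$R_1=F-\alpha,\qquad R_2=A-\beta F'.$$

Assumption 3 says that $R_1(q)=R_2(x^*)=0$ and $\partial_2A(x^*)\ge\delta$. By Cauchy's estimates, there is $\rho\in(0,r/4)$, depending only on $(\sigma,\delta)$, such that on the real box $B=\{|x-x^*|_\infty\le2\rho\}$,

$$\partial_2R_2\ge\delta/2,\qquad R_1'\ge2\rho\delta,\qquad R_1'+|\partial_1R_2|+\partial_2R_2\le C. \tag{7}$$

The second inequality follows from the first, because $F'(t)\ge A(t,\theta+2\rho)-A(t,\theta-2\rho)$.

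## 4. The Fourier Approach

### 4.1. The Algorithm

The functions $F_N$ and $A_N$ depend on the model only through the coefficients $\chi_j=\mathrm Ee^{-i\langle j,\mu(Z)\rangle}$, for $j\in\mathbb Z^2$ with $|j|_\infty\le N$. By Theorem 1, a degree $N$ of order $\log\Gamma$ is enough. The algorithm estimates these coefficients directly. It uses $\rho$ from (7) and a constant $h$ from Lemma 4 below.

**Algorithm 1 (Fourier Estimation of CoVaR).**

**Step 1.** Generate $n=\lfloor\Gamma/l\rfloor$ scenarios. At scenario $s$, generate $D_{s1},\dots,D_{sl}$ and an independent Poisson variable $L_s$ with mean $\lambda=l/2$.

**Step 2.** For $|j|_\infty\le N$, compute

$$\hat\chi_j=\frac1n\sum_{s=1}^n\ \prod_{t=1}^{\min\{L_s,l\}}\Big(1-\frac{i\langle j,D_{st}\rangle}{\lambda}\Big).$$

**Step 3.** Form the real-valued functions

$$\hat F(x_1)=\frac1{2\pi}\sum_{j_1}p_{j_1}\hat\chi_{(j_1,0)}\int_{-2}^{x_1}e^{ij_1t}dt,\qquad \hat A(x)=\frac1{4\pi^2}\sum_jp_{j_1}p_{j_2}\hat\chi_j\,e^{ij_1x_1}\int_{-2}^{x_2}e^{ij_2t}dt .$$

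Put $\hat R_1=\hat F-\alpha$ and $\hat R_2=\hat A-\beta\hat F'$.

**Step 4.** Let $(\bar X_s,\bar Y_s)$ be the inner sample means. Let $\tilde q$ be the empirical $\alpha$-quantile of the $\bar X_s$. Let $\tilde\theta$ be the empirical $\beta$-quantile of $\{\bar Y_s:|\bar X_s-\tilde q|\le h\}$.

**Step 5.** Solve $\hat R_1(\hat q)=0$ on $[\tilde q-\rho,\tilde q+\rho]$. Then solve $\hat R_2(\hat q,\hat\theta)=0$ on $[\tilde\theta-\rho,\tilde\theta+\rho]$, and return $\hat\theta$. If either equation lacks a unique solution, return $\tilde\theta$.

Step 4 serves only to locate the correct root.

### 4.2. Analysis of the Convergence Rate

Let

$$N=\lceil c_0^{-1}\log\Gamma\rceil,\qquad 8N^2/\log\Gamma\le l\le N^2. \tag{8}$$

Then $l\ge8\log\Gamma$. By Chernoff's bound, some $L_s$ exceeds $l$ with probability at most $ne^{-l/6}\le\Gamma^{-1/3}$. We may therefore analyze the *untruncated* algorithm, in which the products in Step 2 run up to $L_s$.

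**Lemma 3.** *For the untruncated algorithm, $\mathrm E\hat\chi_j=\chi_j$ and $\mathrm E|\hat\chi_j-\chi_j|^2\le e^{4N^2/l}/n$. Moreover, each of $\hat F(q)$, $\hat F'(q)$ and $\hat A(x^*)$ has variance at most $CNe^{4N^2/l}/n$.*

**Lemma 4.** *There is $h>0$, depending only on $(\sigma,\delta)$, such that $\Pr\{|(\tilde q,\tilde\theta)-x^*|_\infty\le\rho/2\}\to1$ uniformly on $\mathcal M$ as $n,l\to\infty$.*

**Theorem 2.** *Under (8), Algorithm 1 satisfies*

$$\hat\theta-\theta=O_P\big(\sqrt{Nl/\Gamma}\;e^{2N^2/l}\big)\quad\text{uniformly on }\mathcal M .$$

*In particular, the choice $l=N^2$ gives*

$$\hat\theta-\theta=O_P\big((\log\Gamma)^{3/2}\,\Gamma^{-1/2}\big)\quad\text{uniformly on }\mathcal M .$$

*Proof.* By Lemmas 2(a) and 3, $\mathrm E\hat F=F_N$ and $\mathrm E\hat A=A_N$. Theorem 1 and Cauchy's estimates show that the biases of $\hat R_1$, $\hat R_2$ and their first derivatives are at most $C/\Gamma$ on $B$.

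These functions and derivatives are linear in $(2N+1)^2$ coefficients $\hat\chi_j$, with weights at most $CN^2$. By Lemma 3, their expected maximal deviations from their means on $B$ are at most $CN^4e^{2N^2/l}/\sqrt n$. This tends to zero, since $e^{2N^2/l}\le\Gamma^{1/4}$. Hence $\hat R_1-R_1$ and $\hat R_2-R_2$ tend to zero in $C^1(B)$ in probability, uniformly on $\mathcal M$.

Combine this with (7) and Lemma 4. With probability tending to one, both equations in Step 5 have unique solutions, and

$$|\hat q-q|\le C|\hat R_1(q)|,\qquad |\hat\theta-\theta|\le C|\hat R_2(\hat q,\theta)|\le C\big(|\hat R_2(x^*)|+|\hat R_1(q)|\big).$$

Since $R_1(q)=R_2(x^*)=0$, the bias bound and Lemma 3 give

$$\mathrm E\big[\hat R_1(q)^2+\hat R_2(x^*)^2\big]\le CNe^{4N^2/l}/n .$$

Markov's inequality completes the proof. $\square$

Three features of Theorem 2 deserve comment. First, neither the constant nor the budget at which the bound takes effect depends on $d$. Second, Step 2 takes $O(\Gamma N^2)$ arithmetic operations, and nothing is trained. Third, a logarithmic inner sample size already comes close to the square-root rate. For a constant $K\ge8$, the choice $l=\lceil KN^2/\log\Gamma\rceil$ gives the rate $\Gamma^{-1/2+2/K}\log\Gamma$.

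## 5. Limits of Nested Estimation

In this section $\delta\le\delta_0$, where $\delta_0>0$ depends only on $(\sigma,\alpha,\beta)$. Both theorems are proved in Appendix B.

### 5.1. The Optimal Rate and Allocation

**Theorem 3.** *There are $c,C>0$, depending only on $(\sigma,\alpha,\beta)$, such that the following holds whenever $\Gamma=nl$ is sufficiently large. For every nested estimator with allocation $(n,l)$, some model in $\mathcal M$ has $\Pr\{|\hat\theta-\theta|\ge c\,\epsilon\}\ge1/4$, where*

$$\epsilon=\max\left\{e^{-Cl},\ \min\left[\Gamma^{-1/4},\ \frac{(\log\Gamma)^{3/2}}{\sqrt\Gamma}\max\Big(\frac{\sqrt l}{\log\Gamma},\frac{\log\Gamma}{\sqrt l}\Big)\right]\right\}.$$

The inner maximum is at least one, so the rate in Theorem 2 is optimal. That rate can be attained only if $l$ is of exact order $(\log\Gamma)^2$. The term $e^{-Cl}$ shows that any polynomial rate requires $l\ge c\log\Gamma$, and Theorem 2 shows that this order is sufficient.

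### 5.2. Decoupled Estimators in High Dimensions

The models behind Theorem 3 depend irregularly on the history $U$. One might hope that a constant inner sample size is enough when there is no history. In that case $\mu$ is an entire function of all the risk factors, with bounds independent of $d$. The next theorem shows that it is still not enough.

**Theorem 4.** *Let $\mathcal M_d$ consist of the models in $\mathcal M$ with $Z=V\in\mathbb R^d$. For all integers $l,p\ge1$ there is $\epsilon>0$ such that every sequence of nested estimators with allocations $(n_d,l)$, where $n_dl\le d^p$, satisfies*

$$\liminf_{d\to\infty}\ \sup_{\mathcal M_d}\ \Pr\{|\hat\theta-\theta|\ge\epsilon\}\ge\frac12 .$$

*This remains true if the estimators also observe all the inner shocks $W$.*

Theorem 4 does not conflict with rates proved for fixed $d$. It shows that the budget those rates require cannot be bounded by $C(\epsilon)d^p$ for any $p$, whichever smoothing technique is used. On the same models, Algorithm 1 reaches accuracy $\epsilon$ with a budget of order $\epsilon^{-2}\log^3(1/\epsilon)$ for every $d$.

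## 6. Conclusions

Under Gaussian transitions and nondegenerate deltas, the loss distribution is analytic with dimension-free constants. As a result, the optimal rate for nested estimation of CoVaR over all dimensions is $(\log\Gamma)^{3/2}\Gamma^{-1/2}$, and the optimal inner sample size is of order $(\log\Gamma)^2$. A constant inner sample size leads to superpolynomial dependence on the dimension.

The results have the following limits.

- Assumption 1 excludes unbounded loss functions, such as uncapped stock positions. Model (2) excludes continuous monitoring across the risk horizon.
- The lower bounds concern independent scenarios with a preassigned inner sample size. Theorem 3 does not cover estimators that use the inner paths, and we have not shown that its power $3/2$ is sharp when $U$ is absent.
- The constants have not been optimized, and we make no claim about performance at small budgets.

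## Appendix A. Lemmas and Proofs

**Proof of Lemma 1.** Let $\phi(s)=\mathrm E\varphi(u,s,\Xi)$. Then $\mu(v)=\mathrm E\phi(v+\sigma W)$ and $\mathrm E|\phi(v+\sigma W)|^2\le1$ for every $v$. This Gaussian convolution is entire, and

$$\mu(v+iy)=\mathrm E[\phi(v+\sigma W)M],\qquad M=\exp\{i\langle y,W\rangle/\sigma+t^2/2\},\qquad t=|y|/\sigma.$$

Differentiating the Gaussian density gives

$$\nabla g=\sigma^{-1}\mathrm E[\langle e,\phi\rangle W],\qquad \nabla^2g=\sigma^{-2}\mathrm E[\langle e,\phi\rangle(WW^\top-I)].$$

All the bounds now follow from the Cauchy–Schwarz inequality. For the Hessian we use $\operatorname{Var}(W^\top HW)=2\|H\|_F^2$ for symmetric $H$. For the complex bounds we use $|M|=e^{t^2/2}$ and, when $t\le1$,

$$\mathrm E|M-1|^2=e^{t^2}-1\le4t^2,\qquad \mathrm E|M-1-i\langle y,W\rangle/\sigma|^2=e^{t^2}-1-t^2\le t^4.\qquad\square$$

**Proof of Lemma 2.** Let $w=(1+e^{iv})/2=e^{iv/2}\cos(v/2)$. For real $v$ we have $T_N=\pi^{-1}\operatorname{Im}\sum_{j\le N}w^j/j$.

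(a) Differentiating the last term of this sum gives the formula for $K_N-K_{N-1}$. Differentiating the whole sum gives

$$K_N(v)=\frac1{2\pi}+\frac1\pi\operatorname{Re}\frac{e^{iv}(1-w^N)}{1-e^{iv}}=\frac{\sin((N+1)v/2)}{2\pi\sin(v/2)}\cos^N\frac v2 .$$

This is the first expression for $K_N$. The binomial expansion of $\cos^N(v/2)$ gives the second. The identities extend to complex $v$ by analyticity.

(b) For $0<|v|\le3$, we have $T_N(v)\to-\pi^{-1}\arg(1-e^{iv})=\frac12\operatorname{sgn}v-v/(2\pi)$. Substitute this into the definition of $G_N$.

(c) The partial sums of $\sum_j\sin(jv/2)/j$ are uniformly bounded, and $\cos^j(v/2)$ is nonincreasing in $j$ for $|v|\le\pi$. Summation by parts and periodicity give $|T_N|\le C$. Thus $G_N(x,\cdot)$ is a bounded trigonometric polynomial of degree at most $N$, and Bernstein's inequality bounds its derivatives.

The sequence $(j^bp_j)_{1\le j\le N}$ is a product of two monotone sequences. Its maximum is at most $N^b$ and its total variation is at most $2N^b$. Summation by parts bounds $|K_N^{(b)}(v)|$ by $CN^b/|\sin(v/2)|$. Bounding term by term gives $CN^{b+1}$. $\square$

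**Proof of Lemma 3.** Consider one scenario, and let $\Pi_j$ be its untruncated product. Put $S=\mathrm E[DD^\top\mid Z]$, so that $0\preceq S\preceq I$. The generating function of the Poisson distribution gives

$$\mathrm E[\Pi_j\mid Z]=e^{-i\langle j,\mu\rangle},\qquad \mathrm E[\Pi_j\overline{\Pi_{j'}}\mid Z]=e^{-i\langle j-j',\mu\rangle}\,e^{j^\top Sj'/\lambda}.$$

Since $|j|^2/\lambda\le4N^2/l$, the first two claims follow.

For a trigonometric polynomial $f(m)=\sum_jf_je^{-i\langle j,m\rangle}$, let $\hat f=\sum_jf_j\Pi_j$. Let $f^{(k)}$ be its tensor of $k$th derivatives. Expanding $e^{j^\top Sj'/\lambda}$ in a power series gives

$$\mathrm E[|\hat f|^2\mid Z]=\sum_{k\ge0}\frac{\|(S^{1/2})^{\otimes k}f^{(k)}(\mu)\|_F^2}{k!\,\lambda^k}\le\sum_{k\ge0}\frac{\|f^{(k)}(\mu)\|_F^2}{k!\,\lambda^k}.$$

The three estimates in the lemma are averages of $n$ independent copies of $\hat f$. The corresponding functions $f$ are $G_N(q,m_1)$, $K_N(q-m_1)$ and $K_N(q-m_1)G_N(\theta,m_2)$. In each case Lemma 2(c) gives

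$$\|f^{(k)}(\mu)\|_F^2\le C(2N^2)^k\min\{N^2,|q-\mu_1|^{-2}\}.$$

By Theorem 1, $\mu_1(Z)$ has a bounded density near $q$. The last minimum therefore has expectation at most $CN$. Summing over $k$ gives $\mathrm E|\hat f|^2\le CNe^{4N^2/l}$. $\square$

**Proof of Lemma 4.** All limits below are in probability and uniform on $\mathcal M$. By (7), we can choose $h\le\rho/2$ such that

$$R_2(t,\theta+\rho/2)\ge\delta\rho/8,\qquad R_2(t,\theta-\rho/2)\le-\delta\rho/8\qquad\text{for }|t-q|\le h. \tag{9}$$

We have $\mathrm E|(\bar X_s,\bar Y_s)-\mu(Z_s)|^2\le1/l\to0$, and the densities of $\mu_1(Z)$ and $\mu(Z)$ are bounded on $B$. Apply the Vapnik–Chervonenkis law of large numbers for rectangles. The empirical frequencies of $\{\bar X\le a\}$ and $\{a\le\bar X\le b,\ \bar Y\le y\}$ converge to the right-hand sides of (6). The convergence is uniform for $a,b$ within $\rho$ of $q$ and $y$ within $\rho$ of $\theta$.

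By (7), it follows that $\tilde q\to q$. The empirical distribution function defining $\tilde\theta$ then converges, at $y=\theta\pm\rho/2$, to

$$\beta+\frac{\int_{q-h}^{q+h}R_2(t,y)\,dt}{\int_{q-h}^{q+h}F'(t)\,dt}.$$

By (9), these two limits lie on opposite sides of $\beta$ and are bounded away from it. $\square$

## Appendix B. Other Proofs

Unless stated otherwise, constants now depend only on $(\sigma,\alpha,\beta)$. We write $S=V+\sigma W$ and denote the standard normal distribution function by $\Phi$.

### B.1. Proof of Theorem 3

We use the following fact twice.

**(P)** Given a fixed interval and numbers $\lambda_0,\dots,\lambda_K$, there is a polynomial $P$ with $\int t^jP(t)\,dt=\lambda_j$ for $j\le K$ and $\|P\|_\infty\le C^{K+1}\max_j|\lambda_j|$. Here $C$ depends only on the interval.

To see this, expand $P$ in the orthonormal Legendre polynomials of the interval. Their coefficients and maxima grow at most geometrically with the degree.

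**Step 1: two models.** Let $\varrho\le1/8$ be an absolute constant, to be fixed in Step 4. Put $J=\{a:\varrho<|a|\le1/2\}$ and $p=\min\{\alpha,1-\alpha\}$. Each scenario has a *type*, whose base distribution $\Lambda$ is as follows.

- With probability $p/2$, the type is *active*, with parameters $(b,\phi)$ uniform on $[1/4,1/2]\times[0,2\pi]$.
- With probability $p/2$, it is *frozen* at a point $a$ uniform on $J$.
- It is frozen at $a=-3/4$ with probability $\alpha-p/2$, and at $a=3/4$ with the remaining probability.

Take bounded functions $\nu$ on $[1/4,1/2]$ and $\tilde\nu$ on $J$. Let $\Lambda'$ be the signed measure equal to $\nu(b)\,db\,d\phi/(2\pi)$ on active types and to $\tilde\nu(a)\,da$ on frozen types. In model $\pm$, the type and a sign $\kappa\in\{-1,1\}$ have joint distribution $\frac12(\Lambda\pm\kappa\varepsilon\Lambda')$. This is a probability distribution provided that

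$$\varepsilon\max\{\|\nu\|_\infty,\|\tilde\nu\|_\infty\}\le p/2. \tag{10}$$

The type and sign will be functions of $U$. Take $d=2$. Let $2X$ be a random sign whose conditional mean given $(U,S)$ is $be^{\sigma^2/2}\sin(S_1+\phi)$ for an active type and $a$ for a frozen type. Let $Y=\frac14\mathbf 1\{S_2>0\}+t_0\kappa$. Then

$$m:=2\mu_1=\begin{cases}b\sin(V_1+\phi)&\text{if active},\\ a&\text{if frozen},\end{cases}\qquad \mu_2=\tfrac14\Phi(V_2/\sigma)+t_0\kappa .$$

To define $t_0$, let $G$ be the distribution function of $\frac14\Phi(V_2/\sigma)$. It has a positive continuous density on $(0,1/4)$. Put $\theta_0=G^{-1}(\beta)$ and $t_0=\frac14\min\{\theta_0,\frac14-\theta_0\}$.

Under $\Lambda$, the distribution $P_0$ of $m$ has a density $f_0\ge c$ on $[-1/2,1/2]$, which is continuous near zero. Under $\Lambda'$, the signed density of $m$ is

$$u=H\nu+\tilde\nu\,\mathbf 1_J,\qquad H\nu(x)=\int_{1/4}^{1/2}\frac{\nu(b)\,\mathbf 1\{|x|<b\}}{\pi\sqrt{b^2-x^2}}\,db .$$

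Note that $\|H\nu\|_\infty\le C\|\nu\|_\infty$.

Both models have $q=0$. The conditional distribution function of $\mu_2$ given $\mu_1=0$ is

$$\frac{G(y-t_0)+G(y+t_0)}2\mp\frac{\varepsilon u(0)}{2f_0(0)}\,\big[G(y+t_0)-G(y-t_0)\big].$$

Hence both CoVaRs lie within $t_0$ of $\theta_0$, and they differ by at least $c\,\varepsilon|u(0)|$.

Assumption 1 holds because $|D|\le1$. For small $\delta$, the condition $|\mu_1|\le\delta$ forces an active type with $|\cos(V_1+\phi)|\ge1/2$. The condition $|\mu_2-\theta|\le\delta$ forces $|V_2|\le C$. The two gradients are orthogonal, and the joint density at $x^*$ is at least $c$. Thus Assumptions 2 and 3 hold for $\delta\le\delta_0$.

**Step 2: reduction to a testing problem.** Let $U$ be uniform on $[0,1)$. Let $\tau_\pm$ be measurable maps that carry the uniform distribution to the two distributions of type and sign. For an integer $M$ and numbers $\eta_0,\dots,\eta_{M-1}$, assign the type and sign

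$$\tau_\pm\big(MU+\eta_{\lfloor MU\rfloor}\bmod1\big).$$

Every choice of $\eta$ gives a model with the CoVaR found in Step 1.

Draw the $\eta_j$ independently and uniformly from $[0,1)$. Except with probability at most $n^2/M$, the $n$ scenarios use different $\eta_j$. Their types and signs are then i.i.d. and independent of the scenarios. Since $\phi$ is uniform, the pairs $(m,\kappa)$ are also independent of the scenarios.

Reveal each $\kappa$ to the estimator. The scenarios and the observations of $Y$ then carry no further information. What remains is $n$ independent copies of $(\kappa,\mathbf x)$, where $\mathbf x\in\{-1,1\}^l$ lists the observations of $2X$. Their distribution is

$$P_\pm(\kappa,\mathbf x)=\frac12\int L_m(\mathbf x)\,\big[P_0(dm)\pm\kappa\varepsilon u(m)\,dm\big],\qquad L_m(\mathbf x)=\prod_{t=1}^l\frac{1+mx_t}2 .$$

The $\chi^2$-divergence of $P_\pm$ from $(P_++P_-)/2$ equals $\varepsilon^2I(u)$, where

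$$I(u)=\sum_{\mathbf x}\frac{\big(\int L_m(\mathbf x)u(m)\,dm\big)^2}{\int L_m(\mathbf x)P_0(dm)} .$$

Suppose that

$$n\varepsilon^2I(u)\le1/50. \tag{11}$$

By Pinsker's inequality, $P_+^n$ and $P_-^n$ are within $1/5$ in total variation. Take $M$ large. Le Cam's two-point argument (Tsybakov 2009, Chapter 2) then shows that, in one of the models, the error is at least $c\,\varepsilon|u(0)|$ with probability at least $1/4$.

**Step 3: the bound $e^{-Cl}$.** Take $\nu\equiv1$, so that $u(0)=(\log2)/\pi$. By (P), we can choose $\tilde\nu$, supported on $[1/4,1/2]$, such that $\int m^ju(m)\,dm=0$ for all $j\le l$ and $\|\tilde\nu\|_\infty\le e^{Cl}$. Since $L_m$ is a polynomial of degree $l$ in $m$, we have $I(u)=0$. Conditions (10) and (11) therefore hold with $\varepsilon=ce^{-Cl}$.

**Step 4: the logarithmic bound.** Under $L_m$, the variables $x_t/(1+mx_t)$ are independent, with mean zero and variance $(1-m^2)^{-1}$. Hence

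$$\sum_{\mathbf x}\frac{(\partial_m^2L_m)^2}{L_m}=\frac{2l(l-1)}{(1-m^2)^2}.$$

The Cauchy–Schwarz inequality, the bound $f_0\ge c$ and integration by parts give

$$I(w)\le C\|w\|_2^2,\qquad I(w'')\le Cl^2\|w\|_2^2. \tag{12}$$

The first inequality holds for $w$ supported on $[-1/2,1/2]$. The second holds for smooth $w$ with compact support in $(-1/2,1/2)$.

Let $\psi(t)=(\sin t/t)^8$, and let $\omega$ be a positive integer. We aim to reproduce the narrow peak

$$u_0(x)=\psi''(\omega x)/\psi''(0)=\sum_{j\ge0}a_jx^{2j}.$$

Because $\psi$ is the characteristic function of a variable bounded by 8, we have $|a_j|\le C(8\omega)^{2j}/(2j)!$. For $|x|<1/4$, the substitution $t=b^{-2}$ gives

$$H\nu(x)=\sum_{j\ge0}c_jx^{2j}\int_4^{16}t^j\,\frac{\nu(t^{-1/2})}{2t}\,dt,\qquad c_j=\frac1{\pi4^j}\binom{2j}j\in\Big[\frac{4^{-j}}\pi,\frac1\pi\Big].$$

Now $|a_j|/c_j\le Ce^{16\omega}$ for all $j$. By (P), there is $\nu$ with $\|\nu\|_\infty\le C_1^\omega$ such that the coefficients of $x^{2j}$ in $H\nu$ and $u_0$ agree for $j\le\omega$. For $j>\omega$ they differ by at most $C_2^j$. Both $C_1>1$ and $C_2$ are absolute constants. Fix $\varrho$ with $C_2\varrho^2\le1/4$. Then $|H\nu-u_0|\le4^{-\omega}$ on $[-\varrho,\varrho]$.

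Take $\tilde\nu=-H\nu$ on $J$, so that $u=H\nu\cdot\mathbf 1_{[-\varrho,\varrho]}$ and $u(0)=1$. Let $\chi$ be a fixed smooth function with compact support in $(-1/2,1/2)$ that equals one on $[-\varrho,\varrho]$. Put

$$w(x)=\frac{\chi(x)\,\psi(\omega x)}{\omega^2\,\psi''(0)} .$$

Since $\psi$, $\psi'$ and $\psi''$ are $O(|t|^{-8})$,

$$\|u\|_2^2\le C\omega^{-1},\qquad \|w\|_2^2\le C\omega^{-5},\qquad \|u-w''\|_\infty\le C\omega^{-8}.$$

As $\sqrt I$ is a seminorm, (12) yields

$$I(u)\le C\min\{\omega^{-1},\,l^2\omega^{-5}\}.$$

Choose $\omega=\lfloor\log\Gamma/(4\log C_1)\rfloor$, so that $C_1^\omega\le\Gamma^{1/4}$. Conditions (10) and (11) then hold with

$$\varepsilon=c\min\big\{\Gamma^{-1/4},\ \sqrt{\omega/n}\,\max(1,\omega^2/l)\big\}.$$

Substituting $n=\Gamma/l$ completes the proof. $\square$

### B.2. Proof of Theorem 4

**Step 1: two families of models.** Write $S=(S_1,S_2,S_3,S')$ with $S'\in\mathbb R^{d'}$ and $d'=d-3$, and split $V$ and $W$ in the same way. Put $k=2p+1$ and

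$$\gamma=(1+\sigma^2)^{-k},\qquad H=e^{-1+\gamma/2}\cos(\sqrt\gamma\,\mathcal N),$$

where $\mathcal N$ is standard normal.

The variable $H$ has infinitely many nonzero cumulants. Otherwise $\log\mathrm Ee^{sH}$ would be a polynomial. Since $H$ is bounded, this polynomial would be linear, and $H$ would be constant. Fix $m>l$ such that the $m$th cumulant of $H$ is nonzero. Define

$$a_j^+=\cos\frac{2j\pi}m,\qquad a_j^-=\cos\frac{(2j+1)\pi}m,\qquad j=1,\dots,m.$$

Expanding in roots of unity shows that $\sum_j(a_j^+)^r=\sum_j(a_j^-)^r$ for $r<m$, and that the two sums differ for $r=m$.

Let $Q_1,\dots,Q_m$ be independent centered Gaussian random polynomials on $\mathbb R^{d'}$ with covariance

$$\mathrm E\,Q_j(s)Q_j(\tilde s)=\Big(\frac{\langle s,\tilde s\rangle}{(1+\sigma^2)d'}\Big)^k .$$

Each realization of $Q$ defines two models, with

$$X=\tfrac12\mathbf 1\{S_1>0\},\qquad Y=\tfrac14\exp\Big\{-\frac{S_2^2+S_3^2}{3-2\sigma^2}\Big\}+\tfrac14\kappa .$$

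Here $\kappa$ is a random sign with conditional mean

$$\varepsilon\sum_{j=1}^ma_j^\pm\cos(Q_j(S')+\eta_j).$$

The $\eta_j$ are standard normal variables drawn anew for each observation, and $\varepsilon m$ is small. The loss functions are

$$\mu_1=\tfrac12\Phi(V_1/\sigma),\qquad \mu_2=b\,e^{-(V_2^2+V_3^2)/3}+\frac\varepsilon4\sum_ja_j^\pm h_j(V'),$$

where $b=\frac14(1-2\sigma^2/3)$ and $h_j(v)=\mathrm E[\cos(Q_j(v+\sigma W')+\eta_j)\mid Q]$.

The first term of $\mu_2$ has distribution function $G(y)=(y/b)^{3/2}$ on $[0,b]$. The two losses are independent, so the CoVaR solves

$$\mathrm E\Big[G\Big(\theta-\frac\varepsilon4\sum_ja_j^\pm h_j(V')\Big)\ \Big|\ Q\Big]=\beta. \tag{13}$$

Suppose that $\varepsilon m$ and $\delta$ are below constants depending only on $(\sigma,\alpha,\beta)$. Then $|\mu_1-q|\le\delta$ confines $V_1$ to a fixed compact set. Likewise, $|\mu_2-\theta|\le\delta$ confines $V_2^2+V_3^2$ to a fixed compact subset of $(0,\infty)$. The two gradients are orthogonal and bounded away from zero there, and the joint density at $x^*$ is bounded below. So all these models belong to $\mathcal M_d$.

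**Step 2: the CoVaRs are separated.** Given $Q$, a joint moment of $(h_j(V'))_{j\le m}$ is the expectation of a product of cosines. These are evaluated at finitely many points $V'+\sigma W'$ that share one scenario. The square of the moment is a similar expectation with two independent scenarios.

After averaging over $Q$, both are expectations of bounded continuous functions of the covariances of $Q_j$ at these points. As $d\to\infty$, the covariances converge in probability to the following limits:

- $1$ for identical points;
- $\gamma$ for distinct points of one scenario;
- $0$ for points of different scenarios.

Hence each joint moment converges in mean square to the corresponding moment of independent copies $H_1,\dots,H_m$ of $H$. The variables are bounded, and $G'$ is bounded below on the relevant range. So the CoVaR converges in probability to the solution $\theta_\pm$ of (13) with $H_j$ in place of $h_j(V')$.

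The $r$th cumulant of $\sum_ja_j^\pm H_j$ is $\sum_j(a_j^\pm)^r$ times that of $H$. The two sums therefore have equal moments below order $m$ and different moments of order $m$. By Taylor's formula, the left-hand sides of the two limiting equations, evaluated at $y$, differ by

$$c_m\varepsilon^mG^{(m)}(y)+O(\varepsilon^{m+1}),\qquad c_m\ne0,$$

uniformly for $y$ near $G^{-1}(\beta)$. Since $G^{(m)}$ does not vanish on $(0,b)$, we can fix $\varepsilon>0$, independent of $d$, for which $\theta_+\ne\theta_-$. Put $\epsilon=|\theta_+-\theta_-|/3$.

**Step 3: the data are indistinguishable.** Condition on all scenarios and inner shocks. Only the signs $\kappa$ then carry information. For each $j$, list the values $Q_j(S')+\eta_j$ over all $n_dl$ observations. The $m$ resulting vectors are independent, each with distribution $\mathcal N(0,I+\Sigma)$.

Let $\Sigma_0$ be obtained from $\Sigma$ by setting to zero all entries that link different scenarios. Both $I+\Sigma$ and $I+\Sigma_0$ dominate $I$. The formula for the Gaussian Kullback–Leibler divergence and Pinsker's inequality then show that replacing $\Sigma$ by $\Sigma_0$ costs at most $2m\|\Sigma-\Sigma_0\|_F$ in total variation.

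Each removed entry is the $k$th power of $\langle\mathcal N_1,\mathcal N_2\rangle/d'$, for independent standard normal vectors $\mathcal N_1,\mathcal N_2\in\mathbb R^{d'}$. Therefore

$$\mathrm E\|\Sigma-\Sigma_0\|_F^2\le C_k\,d^{2p}d^{-k}\to0,$$

where $C_k$ depends only on $k$.

After the replacement, different scenarios are independent. Within one scenario, the distribution of the $l$ signs is determined by the moments

$$\mathrm E\prod_{t\in J}\kappa_t=\varepsilon^{|J|}\,\mathrm E\prod_{t\in J}\sum_{j=1}^ma_j^\pm\xi_{jt},\qquad J\subseteq\{1,\dots,l\},$$

where the vectors of cosines $(\xi_{jt})_{t\le l}$ are i.i.d. in $j$. A joint cumulant of order $r$ of the inner sums equals $\sum_j(a_j^\pm)^r$ times the corresponding cumulant of $(\xi_{1t})_{t\le l}$. Since $r\le l<m$, these moments are the same in both families.

The two distributions of the data, averaged over $Q$, thus have total variation distance tending to zero. By Step 2, the two averaged probabilities of an error of at least $\epsilon$ sum to at least $1-o(1)$. This proves the theorem. $\square$
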